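\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Only Emphatic Traces Are Sound:\\ A Converse to the Off-Policy Policy Gradient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-policy policy gradient theorem shows that an actor follows a true gradient when its updates are weighted by an emphatic trace. Because this trace has high variance, it is usually truncated, clipped, damped or dropped. Such changes leave the stationary points unchanged when the policy class is rich enough. We prove that the emphatic trace is nonetheless necessary. Consider any rule that weights each update by a function of the past action probabilities, subject to mild regularity. Give the actor an exact critic, entropy regularization, and linear-softmax features that can represent every fully mixed policy. If the rule is an emphatic trace, the sampled algorithm converges almost surely to the optimal policy. If it is any other rule, there is a problem and an open set of initial parameters from which, with high probability under small step-sizes, the return stays arbitrarily close to the \emph{worst} possible return forever. The second case includes OffPAC, ACE with any $\eta<1$, and the common on-policy update that omits the outer discount factor. Consequently, every sound rule dominates the discounted product of importance sampling ratios on every trajectory, and none has variance bounded in the horizon.
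\end{abstract}

\section{Introduction}

A policy gradient update has two ingredients: a direction of improvement in each state, and a weighting that combines these directions. The policy gradient theorem \citep{sutton1999} specifies the weighting for on-policy learning. \citet{imani2018} and \citet{graves2023} found the corresponding weighting for off-policy learning. It is the emphatic weighting of \citet{sutton2016}, and their Actor-Critic with Emphatic weightings (ACE) samples it with a scalar trace.

The variance of this trace can grow exponentially with time, and so most algorithms use something else. Off-Policy Actor-Critic (OffPAC) drops the trace \citep{degris2012}, and ACE has a parameter $\eta$ that interpolates between dropping it and keeping it. Emphatic traces have also been damped \citep{hallak2016}, clipped \citep{jiang2021} and truncated \citep{zhang2022truncated}. Even on-policy implementations usually depart from the correct weighting, by omitting the factor $\gamma^t$ \citep{thomas2014}.

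There is good evidence that these departures can be harmless. Tabular actors converge to the optimal policy under very general weightings \citep{laroche2021,zhang2022global,wang2025}. The counterexamples of \citet{imani2018} and \citet{nota2020} each concern one weighting, and both force distinct states to share an action distribution. \citet[Proposition 4]{graves2023} observe that the weighting does not affect the solution when the policy can be optimized in every state at once, and offer this as a partial explanation for the success of OffPAC. They suggest looking for low-variance weightings that remain reasonable, for example by using short traces or a small $\eta$. This raises a basic question: \emph{which weightings can an actor with function approximation safely use?}

In this work, we answer the question for weightings computed from the past action probabilities. We consider a very favourable setting, in which the critic is exact, the features can represent every fully mixed policy, and the optimal policy is the only stationary point under every positive weighting. We show that emphatic traces always find this policy, and that every other trace can be held forever at a policy that is nearly the worst possible. How close the trace is to an emphatic one affects only the counterexample that is needed, and not the severity of the failure.

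\medskip\noindent\textbf{Remark on Contributions:}
\begin{enumerate}
\item The main result is the converse, Theorem \ref{thm:main}(b). It plays a role for actors similar to that of Baird's counterexample for critics \citep{baird1995}, and it applies to every non-emphatic trace.
\item We prove the matching convergence result, Theorem \ref{thm:main}(a). This half is close to known results for the true gradient with tabular policies \citep{mei2020} and log-linear policies \citep{chen2026}. We give a short proof for sampled updates without projection.
\item We deduce that the variance of a trace cannot be controlled by accepting bias, if convergence is to be guaranteed (Corollary \ref{cor:variance}).
\end{enumerate}

\section{Problem Formulation}

Fix a discount $\gamma\in(0,1]$ and an entropy coefficient $\tau>0$. A \emph{problem} consists of a finite episodic Markov decision process with start distribution $d_0$ and rewards $r(s,a)$, a behaviour policy $\mu$ with $\mu(a|s)>0$, and features $x(s,a)\in\R^d$. There are at least two actions, numbered from $0$. Every state is reachable, and no state can be visited twice in an episode. The target policy is $\pi_\theta(a|s)\propto\exp(x(s,a)^\top\theta)$.

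The entropy-regularized values, which are zero after termination, satisfy
\[
q_\pi(s,a)=r(s,a)+\gamma\E[v_\pi(S')\mid s,a],\qquad
v_\pi(s)=\sum_a\pi(a|s)\big[q_\pi(s,a)-\tau\log\pi(a|s)\big].
\]
Let $J(\pi)=\sum_s d_0(s)v_\pi(s)$, and let $J^*$ and $J_{\min}$ be its maximum and minimum over all policies. By backward induction, exactly one policy satisfies $\pi(a|s)\propto\exp(q_\pi(s,a)/\tau)$ in every state. We denote it by $\pi^*$ and its value by $v^*$. Since $q_{\pi^*}-\tau\log\pi^*=v^*$, every policy satisfies
\begin{equation}\label{eq:kl}
v^*(s)-v_\pi(s)=\tau\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big)+\gamma\E_\pi\big[v^*(S')-v_\pi(S')\mid s\big],
\end{equation}
and so $\pi^*$ is optimal.

We call the features \emph{complete} if the vectors $x(s,a)-x(s,0)$, over all states $s$ and actions $a\neq0$, are linearly independent. Complete features can represent every policy with positive action probabilities, including $\pi^*$. In particular, no states are aliased.

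\section{A Converse to the Off-Policy Policy Gradient Theorem}

In this section, we define the class of weightings, state the main theorem, and apply it to existing algorithms.

\subsection{Traces and Their Implicit Interest}

Along an episode generated by $\mu$, write $p_t=\pi(A_t|S_t)$, $\mu_t=\mu(A_t|S_t)$ and $\rho_t=p_t/\mu_t$.

\begin{definition}[Trace]\label{def:trace}
A trace is a sequence of weights
\[
M_0=1,\qquad M_t=\Phi_t(p_0,\dots,p_{t-1};\mu_0,\dots,\mu_{t-1})\quad(t\ge1).
\]
Each $\Phi_t:(0,1)^{2t}\to[0,\infty)$ is locally Lipschitz in $p_0,\dots,p_{t-1}$ and satisfies $\Phi_t\le C_t(1+\max_{k<t}\rho_k)^{C_t}$ for some constant $C_t$.
\end{definition}

The condition $M_0=1$ is a normalization. The functions $\Phi_t$ need not be recursive, monotone, or related to one another.

\begin{definition}[Emphatic Trace]
The implicit interest of a trace is $I_0=1$ and $I_t=M_t-\gamma\rho_{t-1}M_{t-1}$ for $t\ge1$. The trace is emphatic if no $I_t$ depends on $p_0,\dots,p_{t-1}$. Otherwise, $T\ge1$ denotes the first index for which $I_T$ does depend on them.
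\end{definition}

An emphatic trace thus obeys the usual recursion $M_t=\gamma\rho_{t-1}M_{t-1}+I_t$, with an interest that does not depend on the target policy. Letting $p_{t-1}\to0$ shows that this interest is nonnegative. Implicit interest is a per-trajectory version of the implicit state weighting of \citet[Section 8.2]{graves2023} and of a similar decomposition of \citet{nota2020}.

In iteration $k$, the actor generates an episode with $\mu$ and performs the update
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\alpha_k\sum_t M_t\rho_t\big[q_\pi(S_t,A_t)-\tau\log p_t-v_\pi(S_t)\big]\nabla\log\pi(A_t|S_t),
\end{equation}
where $\pi=\pi_{\theta_k}$. The step-sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. On a fixed problem, the sum in Equation \ref{eq:update} is bounded in norm by a constant $B$. Its conditional expectation is $F(\theta_k)$, where
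\begin{equation}\label{eq:F}
F(\theta)=\sum_s w(s)\sum_a\nabla\pi(a|s)\big[q_\pi(s,a)-\tau\log\pi(a|s)\big],\qquad
w(s)=\E_\mu\Big[\sum_t M_t\mathbf 1\{S_t=s\}\Big].
\end{equation}
Our proofs use only these two properties, and so apply to any bounded unbiased estimate of $F$.

\subsection{The Main Theorem}

\begin{theorem}[Only Emphatic Traces Are Sound]\label{thm:main}
Fix $\gamma\in(0,1]$, $\tau>0$ and a trace.
\begin{enumerate}
\item[(a)] If the trace is emphatic, then on every problem with complete features and from every $\theta_0$, we have $\pi_{\theta_k}\to\pi^*$ almost surely.
\item[(b)] If the trace is not emphatic, then for every $\varepsilon\in(0,1)$ there are a problem with complete features, a nonempty open set $\Theta$ and a constant $C$ with the following property. From every $\theta_0\in\Theta$, with probability at least $1-C\sum_k\alpha_k^2$,
\[
J(\pi_{\theta_k})\le J_{\min}+\varepsilon\,(J^*-J_{\min})<J^*\qquad\text{for all }k\ge0 .
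\]
The problem has two actions, deterministic transitions, a start distribution with full support, and episodes of at most $T+3$ steps.
\end{enumerate}
\end{theorem}

We prove part (a) in Section \ref{sec:positive} and part (b) in Section \ref{sec:negative}. The proof of (b) gives the same conclusion when $J$ is the unregularized return.

\subsection{Consequences for Existing Algorithms}

Table \ref{tab:traces} lists traces to which part (b) applies. For all but the truncated trace, episodes of four steps suffice. The last row has the same expected update as the on-policy algorithm that omits $\gamma^t$, so the theorem covers that algorithm for every $\gamma\in(0,1)$.

\begin{table}[h]
\centering\small
\begin{tabular}{llcl}
\toprule
Weighting & $M_t$ & $T$ & $I_T$\\
\midrule
OffPAC & $1$ & $1$ & $1-\gamma\rho_0$\\
ACE, $\eta<1$ & $1-\eta+\eta\bar M_t$ & $1$ & $1-(1-\eta)\gamma\rho_0$\\
Damped, $\gamma'<\gamma$ & $1+\gamma'\rho_{t-1}M_{t-1}$ & $1$ & $1-(\gamma-\gamma')\rho_0$\\
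Clipped at $\bar\rho$ & $1+\gamma\min(\rho_{t-1},\bar\rho)M_{t-1}$ & $1$ & $1-\gamma\max(\rho_0-\bar\rho,0)$\\
Truncated to $n$ steps & $\sum_{k=0}^{\min(n,t)}\gamma^k\rho_{t-k}\cdots\rho_{t-1}$ & $n+1$ & $1-\gamma^{n+1}\rho_0\cdots\rho_n$\\
No outer discount, $\gamma<1$ & $\rho_0\cdots\rho_{t-1}$ & $1$ & $(1-\gamma)\rho_0$\\
\bottomrule
\end{tabular}
\caption{Non-emphatic traces. Here $\bar M_t$ is the emphatic trace with unit interest.}
\label{tab:traces}
\end{table}

Call a trace \emph{sound} if the conclusion of part (a) holds for all admissible step-sizes.

\begin{corollary}[No Sound Trace Has Bounded Variance]\label{cor:variance}
A trace is sound if and only if it is emphatic. Every sound trace satisfies $M_t\ge\gamma^t\rho_0\cdots\rho_{t-1}$ on every trajectory. In particular, if episodes last more than $t$ steps and $\sum_a\pi(a|s)^2/\mu(a|s)\ge c$ in every state, then $\E_\mu[M_t^2]\ge(\gamma^2c)^t$.
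\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:main}, using step-sizes with $C\sum_k\alpha_k^2<1$. The second follows by induction from $I_t\ge0$. For the third, square the inequality and take conditional expectations one step at a time.
\end{proof}

The bound grows exponentially whenever $c>\gamma^{-2}$. For a uniform behaviour policy and a nearly deterministic target policy, $c$ is close to the number of actions.

\section{Convergence with Emphatic Weightings}\label{sec:positive}

In this section, we prove Theorem \ref{thm:main}(a). We first relate the iterates to a continuous path, which we use for both parts of the theorem.

Let $Z_k=\theta_k-\theta_0-\sum_{l<k}\alpha_lF(\theta_l)$ be the accumulated noise, which is a martingale. Let $t_k=\sum_{l<k}\alpha_l$, and let $\psi$ interpolate linearly between the points $\psi(t_k)=\theta_k-Z_k$. For $t\in(t_k,t_{k+1})$,
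\begin{equation}\label{eq:path}
\dot\psi(t)=F(\theta_k),\qquad \|\psi(t)-\theta_k\|\le\|Z_k\|+B\alpha_k .
\end{equation}
By Doob's inequality, for every $a>0$,
\begin{equation}\label{eq:doob}
\Pr\Big(\sup_k\|Z_k\|>a\Big)\le\frac{B^2}{a^2}\sum_k\alpha_k^2 .
\end{equation}

The main difficulty is to show that the parameters stay bounded. We use a continuous-time form of the perceptron cycling theorem \citep{block1970}, proved in Appendix \ref{app:bounded}.

\begin{lemma}\label{lem:bounded}
Let $\mathcal Y\subset\R^d$ be finite and let $R>0$. Suppose a Lipschitz path satisfies $\dot\psi(t)=\sum_{y\in\mathcal Y}c_y(t)\,y$ almost everywhere, where $c_y(t)\,y^\top\psi(t)\le0$ whenever $|y^\top\psi(t)|\ge R$. Then $\psi$ is bounded.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $d_I(s)=\E_\mu[\sum_tI_t\mathbf 1\{S_t=s\}]$, which does not depend on $\theta$. The recursion for $M_t$ gives $w=d_I+\gamma P_\pi^\top w$, where $P_\pi$ is the transition matrix between nonterminal states. The entropy-regularized off-policy policy gradient theorem \citep[Theorem 8]{graves2023} states that, for such a weighting, $F$ is the gradient of $\sum_sd_I(s)v_{\pi_\theta}(s)$.

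This objective is a polynomial in softmax probabilities and their entropies, so it is bounded and has bounded second derivatives. For such an objective, stochastic gradient ascent with bounded unbiased updates and our step-sizes satisfies $F(\theta_k)\to0$ almost surely \citep[Proposition 3]{bertsekas2000}.

Next, with $y_{sab}=x(s,a)-x(s,b)$, Equation \ref{eq:F} can be written as
\[
F(\theta)=\sum_s\sum_{a<b}w(s)\,\pi(a|s)\pi(b|s)\big[q_\pi(s,a)-q_\pi(s,b)-\tau\,y_{sab}^\top\theta\big]\,y_{sab}.
\]
The action-values are bounded, so the coefficient of $y_{sab}$ has the opposite sign to $y_{sab}^\top\theta$ whenever $|y_{sab}^\top\theta|$ is large. By Equations \ref{eq:path} and \ref{eq:doob}, the distance between $\psi(t)$ and $\theta_k$ is almost surely bounded. Lemma \ref{lem:bounded} therefore applies with a random $R$, and the iterates are almost surely bounded.

Every limit point of the iterates has $F=0$. Because $M_t\ge\gamma^t\rho_0\cdots\rho_{t-1}>0$, every $w(s)$ is positive. Completeness then forces $q_\pi(s,a)-\tau\log\pi(a|s)$ to be constant in $a$ in every state, which means $\pi=\pi^*$.
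\end{proof}

\section{A Counterexample for Every Other Trace}\label{sec:negative}

In this section, we fix a non-emphatic trace and prove Theorem \ref{thm:main}(b).

We first show that, when states share parameters, the trace can push those parameters in any prescribed way. This alone is not enough, because complete features let every state gradually correct its own mistakes. We therefore arrange the states in a long ring, around which a pulse travels. The pulse disturbs each site briefly, and the site returns to its original condition before the pulse comes back. The picture is borrowed from re-entrant waves in excitable tissue \citep{mines1913}. Finally, we use the pulse to mislead the states in which almost all episodes begin.

There are two actions, and $x(s,0)=0$. We write $\pi(1|s)=\sigma(z_s)$, where $\sigma$ is the logistic function and $z_s$ is the \emph{logit} of $s$. Equation \ref{eq:F} becomes
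\begin{equation}\label{eq:binary}
F=\sum_sw(s)\,g_s\nabla z_s,\qquad g_s=\sigma'(z_s)(\Delta_s-\tau z_s),\qquad\Delta_s=q_\pi(s,1)-q_\pi(s,0).
\end{equation}
We specify the start distribution by unnormalized \emph{masses}. Normalizing them only divides $F$ by a constant.

\subsection{Chains with Shared Parameters}

A \emph{chain} of length $n$ has states $0,\dots,n-1$, whose logits are affine functions of $u\in\R^3$. Action $1$ moves along the chain and action $0$ ends the episode. State $0$ has mass $c>0$. In state $k$, the target and behaviour policies take action $1$ with probabilities $p_k$ and $\mu_k$. Suppose there is no entropy term, and the only reward is $-1$ for action $1$ in the last state. The chain then contributes
\begin{equation}\label{eq:field}
-c\sum_{k=0}^{n-1}W_k\,\gamma^{n-1-k}\Big(\prod_{l>k}p_l\Big)\nabla p_k,\qquad W_k=\mu_0\cdots\mu_{k-1}M_k,
\end{equation}
to Equation \ref{eq:binary}. We call this function of $u$ the \emph{field} of the chain.

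We use Theorems 2 and 3 of \citet{hornik1991}. If $h:\R\to\R$ is continuous, bounded and nonconstant, then linear combinations of functions $h\circ\ell$, with $\ell$ affine, approximate every continuous function uniformly on compact sets. If $h$ is also $C^1$, they approximate every $C^1$ function together with its gradient. The next lemma is in the spirit of results that embed arbitrary dynamics in learning rules for games \citep{andrade2021}.

\begin{lemma}\label{lem:chains}
Every continuous map $[-3,3]^3\to\R^3$ is a uniform limit of finite sums of fields of chains of lengths $1$ and $T+1$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the closure of the set of such sums. It is a convex cone. A chain of length one with logit $\pm\ell$ has field $\mp c\nabla\sigma(\ell)$. By Hornik's theorem, $\mathcal C$ therefore contains the gradient of every smooth function.

Now take a chain of length $T+1$ and mass one, and let $D_k=\mu_0\cdots\mu_{k-1}I_k$. Then $W_k=\gamma p_{k-1}W_{k-1}+D_k$, and so $W_k=\sum_{j\le k}D_j\gamma^{k-j}p_j\cdots p_{k-1}$. By the product rule, the field equals
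\[
-\sum_{j=0}^{T}D_j\,\nabla\big(\gamma^{T-j}p_j\cdots p_T\big).
\]
For $j<T$, the factor $D_j$ does not depend on $u$. These terms form a gradient, which we can cancel within $\mathcal C$. Hence $-D_T\nabla p_T\in\mathcal C$.

Choose $\mu_0,\dots,\mu_{T-1}$ so that $D_T$ is not constant in $p_0,\dots,p_{T-1}$. It is then nonconstant in some single $p_k$, for suitable fixed values of the others. Fix those values using constant logits. Then $D_T=h(z_k)$, where $h$ is continuous, bounded and nonconstant.

Take $z_k=\ell(u)$ and $z_T=-b\,y^\top u$, for any affine $\ell$, any $y\in\R^3$ and $b>0$. As $b\to0$, the elements $-(4/b)D_T\nabla p_T$ of $\mathcal C$ converge uniformly to $h(\ell(u))\,y$. So $\mathcal C$ contains the linear span of these maps, which is dense by Hornik's theorem.
\end{proof}

This lemma is the only place where we use that the trace is not emphatic. Set
\[
\zeta=\varepsilon\gamma/2,\qquad \delta=10^{-4}\zeta,\qquad \Gamma(a,b)=-\tfrac12+\tfrac32H(a)\big(1-H(b)\big),
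\]
where $H$ is $0$ on $(-\infty,1]$, is $1$ on $[1+\delta,\infty)$, and is linear in between. We fix a finite family of chains whose fields sum to within $\delta$ of $(0,\Gamma(u_1,u_3),0)$, in each coordinate, on $[-3,3]^3$. Under this field, a coordinate rises when its left neighbour is high and its right neighbour is low, and falls otherwise.

\subsection{The Ring}

Multiplying $\tau$ and all rewards by the same positive constant multiplies $F$ and $J$ by that constant. We may therefore take $\tau$ as small as we like. From here on, all statements are for sufficiently small $\tau$. Constants in $O(\cdot)$ depend only on the trace, $\gamma$, $\varepsilon$ and the fixed family of chains. Let
\[
K=\log(1/\tau),\qquad \nu=K^{-5},\qquad N=\lceil e^{3/\tau}\rceil .
\]

The \emph{sites} are the integers modulo $N$, and $|i-j|$ denotes distance around the ring. Each site $j$ has a shared parameter $u_j$. Define
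\[
U_j^r=\sum_{|i-j|\le r}u_i,\qquad Y_j=2U_j^{30}-U_j^{60}.
\]
Thus $Y_j$ counts sites within distance $30$ of $j$ positively, and sites at distance $31$ to $60$ negatively.

Site $j$ has the states in Table \ref{tab:states}, including one copy of the fixed family of chains. Action $1$ always has reward zero. Action $0$ always ends the episode.

\begin{table}[h]
\centering\small
\begin{tabular}{llllll}
\toprule
State & Logit $z_s$ & Mass & $\mu(1|s)$ & After action $1$ & $r(s,0)$\\
\midrule
anchor & $u_j$ & $1/(K\tau)$ & $1/2$ & end & $0$\\
wall & $(1+u_j/\nu+\beta_s)/\tau$ & $1$ & $1/2$ & end & $-1$\\
chain states & $\ell_s(u_{j-1},u_j,u_{j+1})+\beta_s$ & see caption & as given & next state & tuned\\
four brakes & $K^4u_{j+n}+\beta_s$ & $(\gamma K)^{-2}$ & $1/2$ & gate & tuned\\
gate & $KY_j+\beta_s$ & $\tau^4$ & $\tau^4$ & leaf & tuned\\
leaf & $(1-U_j^{45}+\beta_s)/\tau$ & $\tau^4$ & $1/2$ & end & $-1$\\
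root & $(2u_j-4-\zeta+\beta_s)/\tau$ & $1/\tau$ & $\tau^5$ & leaf & $\zeta-\gamma$\\
\bottomrule
\end{tabular}
\caption{The states of site $j$. The brakes have $n=\pm45,\pm90$. Each chain keeps its affine logits $\ell_s$ and its behaviour probabilities. Its first state has mass $c/\gamma^2$, its other states have mass $\tau^4$, and its last state leads to the gate.}
\label{tab:states}
\end{table}

For a state marked ``tuned'', let $s^+$ be its successor and let $z_s^0$ be its logit at $u=0$, $\beta=0$. Working backwards from the leaf, set $r(s,0)=\gamma v^*(s^+)-\tau z_s^0$. This makes $z_s^0$ the optimal logit. Since
\[
v^*(\text{leaf})=\tau\log(1+e^{-1/\tau}),\qquad v^*(s)=\gamma v^*(s^+)+\tau\log(1+e^{-z_s^0}),
\]
all tuned rewards are $O(\tau)$.

Every state other than an anchor has a private parameter $\vartheta_s$, which enters through the \emph{offset} $\beta_s=\kappa\vartheta_s$. We choose the constant $\kappa>0$ later. The anchor logits determine $u$, and each remaining logit then determines its own $\vartheta_s$. The map from $\theta=(u,\vartheta)$ to the logits is therefore an affine bijection. After a translation of $\theta$ it is linear, and the features are complete.

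With $k_s=\partial z_s/\partial\beta_s\in\{1,1/\tau\}$, the equation $\dot\theta=F(\theta)$ reads
\begin{equation}\label{eq:ode}
\dot u_i=\sum_sw(s)\,g_s\frac{\partial z_s}{\partial u_i},\qquad \dot\beta_s=\kappa^2k_s\,w(s)\,g_s .
\end{equation}

The parts work together as follows. The leaf acts optimally when the pulse is far away, and takes the wrong action when the pulse is near. This supplies the reward $-1$ that activates the chains, which drive the pulse forward. The leaf switches only while the gate is closed, so it has almost no weight with which to resist. Near the pulse, the force from each opening gate is cancelled by that from a closing gate. The walls, brakes and anchors hold the remaining coordinates near zero.

\subsection{Propagation of the Pulse}

Give each offset a tolerance: $B_s=\zeta/2$ for roots, and $B_s=K^{-2}$ otherwise. Let $P_m=\{m-6,\dots,m\}$. We call a configuration $(u,\beta)$ \emph{$m$-regular} if
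\begin{enumerate}
\item[(R1)] $|\beta_s|\le B_s$ for every $s$;
\item[(R2)] every wall logit is nonnegative, and $u_i\le\nu$ for $i\notin P_m$;
\item[(R3)] $u_m\le1$, every $u_i\le2+50\delta$, and $\sum_{i\in P_m}u_i\ge5.5$.
\end{enumerate}
The wall condition implies $u_i\ge-2\nu$ for all $i$, so the regular configurations form a compact set. In every regular configuration, the logit of every root satisfies
\begin{equation}\label{eq:root}
\tau z_s\le100\delta-\zeta+\zeta/2=-0.49\,\zeta .
\end{equation}
It therefore suffices to keep the configuration regular forever. The next lemma, proved in Appendix \ref{app:forces}, describes the forces on $u$.

\begin{lemma}\label{lem:forces}
In an $m$-regular configuration, write the first equation in (\ref{eq:ode}) as $\dot u_i=b_i+f_i$, where $b_i$ is the contribution of the wall of site $i$. Then:
\begin{enumerate}
\item[(i)] $f_i=O(K^2)$ and $b_i\ge-\tau$. If $u_i\ge0$, then $b_i\le\tau$. If the wall logit is zero, then $b_i=1/(4\tau\nu)$.
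\item[(ii)] If $i\in P_m$, then $|f_i-\Gamma(u_{i-1},u_{i+1})|\le3\delta+O(1/K)$.
\item[(iii)] If $i\notin P_m$ and $u_i=\nu$, then $f_i\le-K^{-7}$.
\item[(iv)] If $|i-m|\ge127$, then $f_i=-\sigma'(u_i)u_i/K+O(K^2\tau)$.
\end{enumerate}
\end{lemma}

To allow for sampling noise, we consider approximate solutions. For $0<\omega\le\tau$, an \emph{$\omega$-path} is a Lipschitz path that satisfies each equation in (\ref{eq:ode}) up to an additive error of at most $\omega$. We require this only at almost every time at which the path is within distance one of a regular configuration.

Let $(\bar u_2,\dots,\bar u_6)=(2,\frac32,1,\frac12,0)$. We call an $m$-regular configuration \emph{$m$-aligned} if
\[
u_m\le\nu,\qquad 1\le u_{m-1}\le1+\delta,\qquad |u_{m-k}-\bar u_k|\le20k\delta\quad(k=2,\dots,6).
\]

\begin{lemma}\label{lem:pulse}
Let an $\omega$-path start from an $m$-aligned configuration. As long as (R1) holds, the path stays $m$-regular until $u_m$ reaches $1$. This happens after a time within $7\delta$ of $1$, and the configuration is then $(m+1)$-aligned.
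\end{lemma}
\begin{proof}
Consider the initial interval on which the path is $m$-regular and $t\le1+7\delta$. By Lemma \ref{lem:forces}(i), a wall logit is strictly increasing when it equals zero. By (i) and (iii), a coordinate $u_i$ with $i\notin P_m$ is strictly decreasing when it equals $\nu$. So the path cannot leave through the boundary of (R2).

For $i\in P_m$, write $\Gamma_i=\Gamma(u_{i-1},u_{i+1})\in[-\frac12,1]$. By (i) and (ii), we have $\dot u_i\ge\Gamma_i-4\delta$, and also $\dot u_i\le\Gamma_i+4\delta$ whenever $u_i\ge0$. We determine the $\Gamma_i$ in turn.
\begin{itemize}
\item The lower bound gives $u_{m-2}\ge1.4$ throughout. Hence $\Gamma_{m-3}=-\frac12$. Since $u_m\le1$, also $\Gamma_{m-1}=1$.
\item It follows that $u_{m-1}\ge1+\delta$ for $t\ge2\delta$. From then on, $\Gamma_{m-2}=-\frac12$ and $\Gamma_m=1$.
\item Since $u_{m-7}\le\nu$, we have $\Gamma_{m-6}=-\frac12$, and so $u_{m-6}$ stays below $1$. Then $\Gamma_{m-5}=-\frac12$, so $u_{m-5}$ stays below $1$, and $\Gamma_{m-4}=-\frac12$.
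\end{itemize}
For $t\ge2\delta$ we obtain
\[
-2\nu+(1-4\delta)(t-2\delta)\le u_m(t)\le\nu+(1+4\delta)t .
\]

No coordinate exceeds $2+43\delta$. The six coordinates $u_{m-5},\dots,u_m$ initially sum to at least $6-281\delta$, and their values of $\Gamma_i$ sum to zero after time $2\delta$. Together with $u_{m-6}\ge-2\nu$, this gives $\sum_{i\in P_m}u_i\ge6-320\delta>5.9$. So the path can leave (R3) only through $u_m=1$, and the bounds on $u_m$ give the claimed time.

By that time, $u_{m-1}$ has risen by $1$ and each of $u_{m-2},u_{m-3},u_{m-4}$ has fallen by $\frac12$, all with errors of at most $12\delta$. Moreover, $-2\nu\le u_{m-5}\le112\delta$ and $u_{m-6}\le0$. The configuration is therefore $(m+1)$-aligned.
\end{proof}

We call the time interval in Lemma \ref{lem:pulse} \emph{phase $m$}.

\subsection{Control of the Private Parameters}

It remains to show that (R1) never fails. A small $\kappa$ only slows the offsets down, so we also need a restoring force.

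\begin{lemma}\label{lem:restore}
There is a constant $c_0>0$, independent of $\kappa$ and $\omega$, with the following property. Let an $\omega$-path start from an aligned configuration and satisfy (R1) up to the end of a time interval $\mathcal T$ of length $2N$. If $|\beta_s|\ge0.8B_s$ throughout $\mathcal T$, then
\[
\operatorname{sign}(\beta_s)\int_{\mathcal T}w(s)\,g_s\,dt\le-c_0 .
\]
\end{lemma}
\begin{proof}
Let $j$ be the site of $s$. By Lemma \ref{lem:pulse}, the pulse travels between $1.9N$ and $2.1N$ sites during $\mathcal T$.

\emph{States other than roots.} Call a time \emph{quiet} if $|u_i|\le K^{-8}$ for all $i$ with $|i-j|\le90$. These are all the shared parameters that enter the logits of site $j$. In phases with $|m-j|\ge217$, Lemma \ref{lem:forces}(i) and (iv) show that each such $u_i$ moves towards zero at speed at least $K^{-10}$ whenever $|u_i|\ge K^{-8}$. Since $|u_i|\le2\nu$, the site becomes quiet within time $2K^5$, and it stays quiet until the pulse returns. So all of $\mathcal T$ is quiet, except for a set of measure $O(K^5)$.

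Consider a quiet time. If $s$ is a wall or a leaf, then $\Delta_s=1$, and so
\[
\Delta_s-\tau z_s=-\beta_s+O(K^{-3}),\qquad 0.9\le\tau z_s\le1.1 .
\]
If $s$ is tuned, then $z_s-z_s^0=\beta_s+O(K^{-4})$ and $\Delta_s-\tau z_s^0=\gamma(v_\pi-v^*)(s^+)$. The KL divergence between the action distributions with logits $z$ and $z'$ is at most $\frac12(z-z')^2$ times the maximum of $\sigma'$ between them. The divergence from $\pi^*$ is therefore $O(K^{-4})$ at the tuned states of site $j$, and at most $\tau^{-2}e^{-0.9/\tau}$ at its leaf. Equation \ref{eq:kl} gives
\[
\Delta_s-\tau z_s=-\tau\big(\beta_s+O(K^{-4})\big),\qquad z_s=O(1).
\]

In both cases, since $w(s)\ge\tau^4$, we have $\operatorname{sign}(\beta_s)\,w(s)g_s\le-e^{-2/\tau}$ at quiet times. At all times, the growth bound in Definition \ref{def:trace} gives $|w(s)g_s|\le\tau^{-O(1)}$. The signed integral is thus at most $-Ne^{-2/\tau}+\tau^{-O(1)}\le-1$.

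\emph{Roots.} No state leads to a root, so $w(s)=1/\tau$. We have $\Delta_s=\gamma v_\pi(\text{leaf})+\gamma-\zeta\ge-\zeta$, and $z_s\ge-6/\tau$.

If $\beta_s\le-0.4\zeta$, then $\tau z_s\le-1.39\zeta$. So $g_s\ge\frac14e^{-6/\tau}\cdot0.39\zeta$ throughout $\mathcal T$, which proves the claim in this case.

Suppose instead that $\beta_s\ge0.4\zeta$. When $j\in P_m$, the leaf logit is at most $-4/\tau$, and so $\Delta_s=-\zeta+O(\tau)$. In these phases $g_s$ can be positive only if $z_s\le-\zeta/\tau+O(1)$, and then $g_s=O(e^{-\zeta/\tau})$. These phases have total length $O(1)$. When $j\notin P_m$, we have $z_s\le-4/\tau$ and $g_s=O(e^{-4/\tau})$. The positive part of $g_s$ therefore has integral
\[
O(e^{-\zeta/\tau})+O(Ne^{-4/\tau})=O(e^{-\zeta/\tau}).
\]

On the other hand, $\mathcal T$ contains a complete phase $j+2$. During the first $\delta$ time units of that phase, $u_j\ge2-50\delta$. Hence $-0.61\zeta\le\tau z_s<0$ and $\Delta_s-\tau z_s\le-\zeta/3$. These times contribute at most $-\frac{\delta\zeta}{12}e^{-0.61\zeta/\tau}$ to the integral of $g_s$, which outweighs the positive part.
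\end{proof}

The last calculation explains why the roots are misled. Continuing from a root is the better action at almost all times. But the root's probability of continuing, and with it the size of its gradient, peaks exactly when the pulse has made its leaf take the wrong action.

\begin{proposition}\label{prop:forever}
There are $\kappa,\omega>0$ such that every $\omega$-path that starts from an aligned configuration with all $|\beta_s|<B_s/2$ remains regular forever.
\end{proposition}
\begin{proof}
The quantities $k_sw(s)g_s$ are bounded on the regular configurations, independently of $\kappa$. Choose $\kappa$, and then $\omega$, so small that each $\beta_s$ changes by at most $B_s/5$ in time $2N$ while the path is regular, and so that $2N\omega<\kappa^2c_0$.

Suppose there is a first time $t^*$ at which some $|\beta_s|$ equals $B_s$. By Lemma \ref{lem:pulse}, the path is regular up to $t^*$. So $t^*>2N$, and $|\beta_s|\ge0.8B_s$ on $[t^*-2N,t^*]$. Since $k_s\ge1$, Lemma \ref{lem:restore} gives
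\[
|\beta_s(t^*)|\le|\beta_s(t^*-2N)|-\kappa^2c_0+2N\omega<B_s ,
\]
which is a contradiction. Hence (R1) always holds, and Lemma \ref{lem:pulse} applies to every phase.
\end{proof}

\subsection{Returning to the Sampled Updates}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\Theta$ be the interior of the set of $0$-aligned configurations with all $|\beta_s|<B_s/2$. It is nonempty: it contains the point with $u_{-1}=1+\delta/2$, with $u_{-k}=\bar u_k$ for $k=2,\dots,6$, and with all other coordinates zero.

The map $F$ is uniformly continuous on compact sets. So there is an $a>0$ such that, if $\|\psi(t)-\theta_k\|\le2a$ always holds in Equation \ref{eq:path}, then $\psi$ is an $\omega$-path after the time change that accounts for normalizing the masses. By Equation \ref{eq:root}, we may also take $a$ so small that all root logits are at most $-0.4\zeta/\tau$ within distance $2a$ of a regular configuration.

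Let $C=B^2/a^2$. We may assume $C\sum_k\alpha_k^2<1$, which implies $B\alpha_k\le a$. By Equation \ref{eq:doob}, we have $\sup_k\|Z_k\|\le a$ with probability at least $1-C\sum_k\alpha_k^2$. On this event, Proposition \ref{prop:forever} shows that $\psi$ is always regular. So for every $k$, every root has value $\zeta-\gamma+O(\tau)$ under $\pi_{\theta_k}$.

The largest possible value of a root is $O(\tau)$, and the smallest is $-\gamma$. The roots carry a fraction $1-O(1/K)$ of the total mass, and all values are $O(1)$. Therefore
\[
J(\pi_{\theta_k})-J_{\min}=\zeta+O(1/K),\qquad J^*-J_{\min}=\gamma+O(1/K).
\]
Since $\zeta=\varepsilon\gamma/2$, the claimed inequality holds for small $\tau$. Removing the entropy terms changes every return by only $O(\tau)$. Finally, the longest episode passes through $T+1$ chain states, a gate and a leaf.
\end{proof}

\subsection{Summary}

In this section, we used the first time step at which a trace departs from the emphatic recursion to build chains that drive a pulse (Lemmas \ref{lem:chains} and \ref{lem:pulse}). We then showed that the private parameters, which make the features complete, are pushed back whenever they drift far enough to threaten the pulse (Lemma \ref{lem:restore}). The pulse therefore circulates forever, and it holds almost all start states at a bad action.

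\section{Conclusion}

The off-policy policy gradient theorem shows that emphatic traces are sufficient for a sound actor. We proved that, among traces, they are also necessary, even with an exact critic and with features that can represent every fully mixed policy. Representational capacity makes the weighting irrelevant to the location of the stationary point, but the weighting still decides whether that point is reached. In particular, short traces and small values of $\eta$ cannot have a general convergence guarantee.

This is a worst-case result. The counterexamples are extremely large, their features are badly conditioned, and their initial parameters are specially chosen. They do not show that failures are common in practice. They do show that a guarantee for a non-emphatic trace must use more than capacity and an accurate critic, such as the geometry of the features or the initialization.

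The theorem does not cover weights that depend on the rewards or are learned with a separate function approximator. Nor does it cover natural gradient updates, for which off-policy guarantees are available \citep{chen2021}. Low-variance algorithms with general guarantees will have to come from changes of this kind.

\appendix

\section{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}

\begin{proof}
Call a subspace $L\subseteq\R^d$ a \emph{flat} if it is the orthogonal complement of a subset of $\mathcal Y$. There are finitely many flats, and $\R^d$ is one of them. Let $\Pi_L$ be the orthogonal projection onto $L$. For positive numbers $R_1,\dots,R_d$ to be chosen, and $R_{d+1}=0$, define
\[
V_L(\theta)=\|\Pi_L\theta\|^2-\sum_{k\le\dim L}R_k^2,\qquad V(\theta)=\max_LV_L(\theta).
\]
Suppose a flat $L$ of dimension $k$ attains the maximum at $\theta$. We compare it with smaller and larger flats.

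If $y\in\mathcal Y$ and $\Pi_Ly\ne0$, then $L\cap y^\perp$ is a flat of dimension $k-1$. Comparing it with $L$ gives $|y^\top\Pi_L\theta|\ge\|\Pi_Ly\|R_k$.

Next, choose a basis of $L^\perp$ from $\mathcal Y$. Omitting one basis vector defines a flat $L\oplus\operatorname{span}(e)$, where $e$ is a unit vector in $L^\perp$. Comparing it with $L$ gives $|e^\top\theta|\le R_{k+1}$. The vectors $e$ obtained in this way are multiples of the dual basis, so they span $L^\perp$. Hence $\|\theta-\Pi_L\theta\|\le C'R_{k+1}$, where $C'$ depends only on $\mathcal Y$.

Now choose $R_d,R_{d-1},\dots,R_1$ in turn, with each $R_k$ a sufficiently large multiple of $R+R_{k+1}$. Then, for every $y$ with $\Pi_Ly\ne0$, the number $y^\top\theta$ has the same sign as $y^\top\Pi_L\theta$ and has absolute value at least $R$. So for almost every $t$, and every $L$ that attains the maximum at $\psi(t)$,
\[
\frac{d}{dt}V_L(\psi(t))=2\sum_{y\in\mathcal Y}c_y(t)\,y^\top\Pi_L\psi(t)\le0 .
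\]
Therefore $V(\psi(t))$ is nonincreasing. Since $V(\theta)\ge\|\theta\|^2-\sum_kR_k^2$, the path is bounded.
\end{proof}

\section{Proof of Lemma \ref{lem:forces}}\label{app:forces}

\begin{proof}
Each $u_i$ enters $O(1)$ logits, so we can bound the contributions one type of state at a time. We use $|z\sigma'(z)|\le1$ for all $z$, and
\begin{equation}\label{eq:tail}
|\sigma'(z)(1-\tau z)|\le e^{-1/(4\tau)}\qquad\text{for }|z|\ge1/(2\tau).
\end{equation}

\emph{Status of each site.} Let $\lambda_j\in[-\tau,1]$ be minus the value of the leaf of site $j$. Let $y_j$ be the logit of its gate, and let $\chi_j=\lambda_j\sigma(y_j)$. The coordinates in $P_m$ sum to at least $5.5$ and lie within distance $6$ of $m$. All other coordinates are $O(\nu)$. Consequently,
\[
\begin{array}{lll}
|j-m|\le39: & \text{leaf logit}\le-4/\tau, & \lambda_j=1+O(\tau);\\
|j-m|\ge52: & \text{leaf logit}\ge1/(2\tau), & \lambda_j=O(\tau);\\
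|j-m|\le24: & y_j\ge5K, & \sigma(y_j)\ge1-\tau^5;\\
37\le|j-m|\le54: & y_j\le-5K, & \sigma(y_j)\le\tau^5 .
\end{array}
\]
So $\chi_j=1+O(\tau)$ for $|j-m|\le24$, and $\chi_j=O(\tau)$ for $|j-m|\ge37$. Moreover, $\lambda_j\sigma'(y_j)=O(\tau)$ unless $25\le|j-m|\le36$.

\emph{Walls and anchors.} If $z$ is the wall logit, then $b_i=\sigma'(z)(1-\tau z)/(\tau\nu)$. This is nonnegative for $z\le1/\tau$. By Equation \ref{eq:tail}, it has absolute value at most $\tau$ for $z\ge1/(2\tau)$, which includes the case $u_i\ge0$. This proves the claims about $b_i$. The anchor contributes $-\sigma'(u_i)u_i/K=O(1/K)$.

\emph{Roots.} By Equation \ref{eq:root}, a root contributes $O(\tau^{-2}e^{-0.49\zeta/\tau})=O(\tau)$. Its importance sampling ratio for action $1$ is at most one. It therefore adds $O(\tau^{-1}\tau^5)=O(\tau^4)$ to the weight of its leaf.

\emph{Leaves.} Every weight is at most $\tau^{-O(1)}$. If $|j-m|\le39$ or $|j-m|\ge52$, the leaf contributes $O(\tau)$ by Equation \ref{eq:tail}. Otherwise $\sigma(y_j)\le\tau^5$, so the importance sampling ratio for action $1$ at the gate is at most one. The behaviour policy takes this action with probability $\tau^4$, and all earlier ratios are $O(1)$. The leaf then has weight $O(\tau^4)$ and contributes $O(\tau^3)$.

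\emph{Chains.} The gate has value $-\gamma\chi_j+O(\tau)$. So action $1$ in the last state of a chain has value $-\gamma^2\chi_j+O(\tau)$. The factor $\gamma^2$ is cancelled by the mass, and all tuned rewards, entropy terms and additional masses are $O(\tau)$. Each chain thus contributes $\chi_j$ times the expression in Equation \ref{eq:field}, up to $O(\tau)$. The offsets change that expression by $O(K^{-2})$, because the trace is locally Lipschitz.

The total contribution of the chains to $f_i$ is therefore always $O(1)$. It is within $3\delta+O(K^{-2})$ of $\Gamma(u_{i-1},u_{i+1})$ if $|i-m|\le23$, and it is $O(\tau)$ if $|i-m|\ge38$.

\emph{Gates.} The gate of site $j$ has weight $w_j=O(1)$ and contributes
\[
-\gamma K\,w_j\lambda_j\sigma'(y_j)\,\frac{\partial Y_j}{\partial u_i}+O(K\tau).
\]
The total is always $O(K)$, and it is $O(K\tau)$ if $|i-m|>96$.

For $|i-m|\le24$ there is cancellation. Pair each $j\in\{m-36,\dots,m-25\}$ with $j'=j+61\in\{m+25,\dots,m+36\}$. These pairs include all gates whose contribution is not $O(K\tau)$. The coefficients of $u_i$ in $Y_j$ and $Y_{j'}$ are opposite for $j+1\le i\le j+60$, and hence for all $|i-m|\le24$. It follows that $y_j+y_{j'}=O(K^{-2})$. Since $\sigma'$ is even, $\sigma'(y_j)=\sigma'(y_{j'})+O(K^{-2})$.

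The chain logits at both sites are within $O(K^{-2})$ of their values $z_s^0$, and the brakes have mass $O(K^{-2})$. So $w_j=w_{j'}+O(K^{-2})$. Finally, $\lambda_j$ and $\lambda_{j'}$ are both $1+O(\tau)$. The total contribution of the gates is thus $O(1/K)$ for $|i-m|\le24$.

\emph{Brakes.} A brake of site $j$ that reads $u_i$ contributes
\[
-K^2\chi_j\,\sigma'(K^4u_i+\beta_s)+O(K^2\tau).
\]
This is $O(K^2)$ in absolute value, and it is bounded above by $O(K^2\tau)$. If $|i-m|\le6$ or $|i-m|\ge127$, all four sites $j=i\pm45,\,i\pm90$ have $|j-m|\ge37$, so the contribution is $O(K^2\tau)$. If $21\le|i-m|\le114$, one of these sites has $|j-m|\le24$. Its brake has logit $O(1/K)$ and contributes at most $-K^2/5$.

\emph{Combining the bounds.} Claims (i), (ii) and (iv) follow by adding the contributions. For (iii), let $i\notin P_m$ and $u_i=\nu$.
\begin{itemize}
\item If $|i-m|\le23$, then $u_{i-1}\le1$, since either $i-1\notin P_m$ or $i-1=m$. So $\Gamma(u_{i-1},u_{i+1})=-\frac12$ and $f_i\le-\frac12+4\delta$.
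\item If $24\le|i-m|\le114$, then $f_i\le-K^2/5+O(K)$.
\item If $|i-m|>114$, then $f_i\le-\nu/(5K)+O(K^2\tau)$.
\end{itemize}
In each case $f_i\le-K^{-7}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrade et~al.(2021)]{andrade2021}
G.~P. Andrade, R.~Frongillo, and G.~Piliouras. Learning in matrix games can be arbitrarily complex. In \emph{Conference on Learning Theory}, 2021.

\bibitem[Baird(1995)]{baird1995}
L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, 1995.

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas2000}
D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM Journal on Optimization}, 10(3), 2000.

\bibitem[Block and Levin(1970)]{block1970}
H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proceedings of the American Mathematical Society}, 26, 1970.

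\bibitem[Chen et~al.(2021)]{chen2021}
Zaiwei Chen, S.~Khodadadian, and S.~T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. \emph{arXiv:2105.12540}, 2021.

\bibitem[Chen et~al.(2026)]{chen2026}
Ziyue Chen, D.~\v{S}i\v{s}ka, and L.~Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. \emph{arXiv:2605.24939}, 2026.

\bibitem[Degris et~al.(2012)]{degris2012}
T.~Degris, M.~White, and R.~S. Sutton. Off-policy actor-critic. In \emph{International Conference on Machine Learning}, 2012.

\bibitem[Graves et~al.(2023)]{graves2023}
E.~Graves, E.~Imani, R.~Kumaraswamy, and M.~White. Off-policy actor-critic with emphatic weightings. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Hallak et~al.(2016)]{hallak2016}
A.~Hallak, A.~Tamar, R.~Munos, and S.~Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. In \emph{AAAI Conference on Artificial Intelligence}, 2016.

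\bibitem[Hornik(1991)]{hornik1991}
K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4(2), 1991.

\bibitem[Imani et~al.(2018)]{imani2018}
E.~Imani, E.~Graves, and M.~White. An off-policy policy gradient theorem using emphatic weightings. In \emph{Conference on Neural Information Processing Systems}, 2018.

\bibitem[Jiang et~al.(2021)]{jiang2021}
R.~Jiang, T.~Zahavy, Z.~Xu, A.~White, M.~Hessel, C.~Blundell, and H.~van Hasselt. Emphatic algorithms for deep reinforcement learning. In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Laroche and Tachet~des Combes(2021)]{laroche2021}
R.~Laroche and R.~Tachet~des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. In \emph{Conference on Neural Information Processing Systems}, 2021.

\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{International Conference on Machine Learning}, 2020.

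\bibitem[Mines(1913)]{mines1913}
G.~R. Mines. On dynamic equilibrium in the heart. \emph{Journal of Physiology}, 46, 1913.

\bibitem[Nota and Thomas(2020)]{nota2020}
C.~Nota and P.~S. Thomas. Is the policy gradient a gradient? In \emph{International Conference on Autonomous Agents and Multiagent Systems}, 2020.

\bibitem[Sutton et~al.(1999)]{sutton1999}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{Conference on Neural Information Processing Systems}, 1999.

\bibitem[Sutton et~al.(2016)]{sutton2016}
R.~S. Sutton, A.~R. Mahmood, and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Thomas(2014)]{thomas2014}
P.~Thomas. Bias in natural actor-critic algorithms. In \emph{International Conference on Machine Learning}, 2014.

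\bibitem[Wang et~al.(2025)]{wang2025}
W.~Wang, X.~Zhou, J.~He, and X.~Duan. Analysis of on-policy policy gradient methods under distribution mismatch. \emph{arXiv:2503.22244}, 2025.

\bibitem[Zhang and Whiteson(2022)]{zhang2022truncated}
S.~Zhang and S.~Whiteson. Truncated emphatic temporal difference methods for prediction and control. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Zhang et~al.(2022)]{zhang2022global}
S.~Zhang, R.~Tachet~des Combes, and R.~Laroche. Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. \emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}

\end{document}
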